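# A short proof of asymptotic normality for local polynomial empirical likelihood with smooth constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhang and Liu (2003), the asymptotic normality of the local polynomial empirical likelihood estimator and of its Lagrange multiplier. The setting is an interior point of positive design density, a bounded parameter set and twice differentiable constraints. We use only part of their regularity conditions and cover their whole range of bandwidths. One linearisation constructs a saddle point, shows with the help of a crude global bound that it gives the unique maximiser, and yields its limit law. The same linearisation gives the bias when the conditional mean of the derivative of the constraint is continuous, as the original proof also requires. Two defects of the printed statement are corrected: the covariance of the multiplier is singular, and the second-order bias term is incomplete.

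*Keywords:* asymptotic normality; empirical likelihood; local polynomial; saddle point.

## 1. Introduction

Empirical likelihood (Owen 1988; Qin and Lawless 1994) builds a likelihood from estimating equations alone. Zhang and Liu (2003) combined it with local polynomial smoothing. Their main result, Theorem 2, gives the asymptotic normality of the resulting estimator, with explicit bias and covariance. The purpose of this paper is to simplify its proof.

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. The unknown real function $\theta$ satisfies

$$\mathrm E\{G(Y,\theta(X))\mid X\}=0 \tag{1.1}$$

for a known $\mathbb R^{k_0}$-valued function $G(y,v)$. For instance, $G=y-v$ gives mean regression, and $G=(y-v,(y-v)^3)^{\mathrm T}$ adds the information that the error has no skewness.

Fix $x_0\in(0,1)$, a degree $p\ge0$, and a bounded symmetric density $K$ supported on $[-1,1]$. Write $K_h=K(\cdot/h)/h$, $t=(x-x_0)/h$, and

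$$\underline X(t)=(1,t,\dots,t^p)^{\mathrm T},\qquad \underline G(\beta)=G(y,\underline X(t)^{\mathrm T}\beta)\otimes\underline X(t).$$

A subscript $i$ denotes evaluation at $(x_i,y_i)$. With weights $w_i=K_h(x_i-x_0)$, the local log empirical likelihood is

$$l(\beta)=\sup\Big\{\sum w_i\log p_i:\ p_i\ge0,\ \sum p_i=1,\ \sum p_i\underline G_i(\beta)=0\Big\}, \tag{1.2}$$

where $\sup\emptyset=-\infty$. Only observations with $w_i>0$ carry mass, as in Zhang and Liu's Lagrange representation of $l$. The estimator $\hat\beta$ maximises $l$ over a set $\Theta_0\subset\mathbb R^{p+1}$.

Call $\alpha$ *admissible* for $\beta$ if $1+\alpha^{\mathrm T}\underline G_i(\beta)>0$ whenever $w_i>0$. A *multiplier* at $\beta$ is an admissible solution of

$$\sum \frac{w_i\,\underline G_i(\beta)}{1+\alpha^{\mathrm T}\underline G_i(\beta)}=0 . \tag{1.3}$$

The multiplier at $\hat\beta$ is denoted by $\hat\alpha$.

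The usual proofs start from $\hat\beta$ and work towards equations that it satisfies. Zhang and Liu use seven lemmas, an empirical process inequality from Zhang and Gijbels (2003), and a separate consistency theorem. The shortest route known to us for a global maximiser is that of Newey and Smith (2004), in the parametric case. It bounds the multiplier at the true parameter, proves consistency, and bounds the multiplier again at the estimator. It then obtains first-order conditions from the implicit function and envelope theorems, and linearises them.

We start with that last step. The linearisation makes the first-order conditions a contraction, so they have a root. Two explicit trial values of $\alpha$ then show that this root has greater likelihood than every other $\beta$. This removes both preliminary multiplier bounds, the consistency theorem and the differentiation of the profile likelihood. The same contraction for the population equations supplies a non-random centre, which is needed when the bias dominates the standard error. Comparing that centre with a least squares polynomial gives the bias. Apart from calculus and elementary moment inequalities, the tools are Bernstein's inequality, the contraction principle and Lindeberg's theorem.

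The individual devices are known. Lemma A.1 is the standard duality of empirical likelihood (Owen 2001). Excluding distant parameters by a small trial multiplier is an idea used by Zhang and Liu (2003), Newey and Smith (2004) and Liang and Chen (2023). Aitchison and Silvey (1958) solved Lagrangian likelihood equations by a fixed-point argument; see also Foutz (1977). Centring at a root of the population equations follows Huber (1967). Quadratic approximations to empirical likelihood criteria are developed, for non-smooth constraints, by Parente and Smith (2011) and Peng and Schick (2018). Bravo (2023) treats related local polynomial estimators for dependent data. Our contribution is the arrangement in which one linearisation replaces the preliminary theory.

Section 2 states the results, and Section 3 shows why the printed statement needs amendment. The conditions are listed in Section 4, and the proofs are in the Appendix.

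## 2. Asymptotic theory

Put $a_j=\theta^{(j)}(x_0)/j!$ and $\lambda_0=(a_0,ha_1,\dots,h^pa_p)^{\mathrm T}$. Throughout, $f(x_0)>0$, the set $\Theta_0$ is bounded, and for small $h$ it contains a ball of fixed radius about $\lambda_0$. With $\alpha_0\in(2,\infty]$ the moment exponent in Condition A2, the bandwidth satisfies Zhang and Liu's conditions

$$h\to0,\qquad hn^{1-2/\alpha_0}/\log n\to\infty,\qquad h^{p+1}n^{1/\alpha_0}\to0. \tag{2.1}$$

### 2.1. Bias, covariance and normality

The first theorem is a by-product and is not used in the proof of the second. Let

$$r_n=\{\log n/(nh)\}^{1/2}+h^{p+1}.$$

**Theorem 1.** *Assume* (2.1) *and Conditions* A1, A2, A4, A5, A7 *and* A8. *If $\hat\beta$ maximises $l$, then $\hat\alpha$ exists and is unique with probability tending to one, and*

$$\hat\beta-\lambda_0=O_p(r_n),\qquad \hat\alpha=O_p(r_n).$$

If (2.1) holds with some $\alpha_1\in(2,\alpha_0]$ in place of $\alpha_0$, then it holds for $\alpha_0$, and $r_n=o(n^{-1/\alpha_1})$. Thus Zhang and Liu's Theorem 1 follows.

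For the main theorem, let $\mu_j=\int t^jK(t)\,\mathrm dt$ and $\nu_j=\int t^jK^2(t)\,\mathrm dt$, and set

$$S=(\mu_{j+k})_{0\le j,k\le p},\qquad S^*=(\nu_{j+k})_{0\le j,k\le p},\qquad m_j=(\mu_j,\dots,\mu_{j+p})^{\mathrm T},$$

$$V=\mathrm E\{GG^{\mathrm T}(Y,\theta(x_0))\mid X=x_0\},\qquad D_G(x)=\mathrm E\{\partial_vG(Y,\theta(x))\mid X=x\}.$$

Write $D=D_G(x_0)$, $J=D^{\mathrm T}V^{-1}D$ and $Q=V^{-1}-V^{-1}DD^{\mathrm T}V^{-1}/J$. The covariances and the bias of Zhang and Liu are

$$V_{\beta G}=\frac{S^{-1}S^*S^{-1}}{f(x_0)J},\qquad V_{\alpha G}=\frac{Q\otimes S^{-1}S^*S^{-1}}{f(x_0)},$$

$$\mathrm{bias}=h^{p+1}a_{p+1}S^{-1}m_{p+1}+h^{p+2}\Big\{a_{p+2}+a_{p+1}\frac{f'(x_0)}{f(x_0)}\Big\}S^{-1}m_{p+2}. \tag{2.2}$$

**Theorem 2.** *Assume* (2.1), *Conditions* A1, A2, A4, A5, A7, A8, B1 *and* B2, *and $D\ne0$. With probability tending to one, $\hat\beta$ and $\hat\alpha$ exist and are unique. Moreover:*

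(i) *There are non-random vectors $b_n=O(h^{p+1})$ such that*

$$\sqrt{nh}\,V_{\beta G}^{-1/2}(\hat\beta-\lambda_0-b_n)\xrightarrow{\mathcal L}N(0,I_{p+1}).$$

(ii) *If $nh^{2p+3}\to0$, then $\sqrt{nh}\,\hat\alpha\xrightarrow{\mathcal L}N(0,V_{\alpha G})$.*

(iii) *If $f$ and $\theta^{(p+1)}$ are continuously differentiable and $D_G$ is continuous at $x_0$, then* (i) *holds with*

$$b_n=\mathrm{bias}+o(\rho_n),\qquad \rho_n=|a_{p+1}|h^{p+1}+h^{p+2}.$$

### 2.2. Relation to the printed statement

**Remark 1.** The assumptions stated outside Section 4 are also needed by Zhang and Liu, though not all are displayed there. The matrix $V_{\beta G}$ is defined only if $f(x_0)>0$ and $D\ne0$. They use the ball about $\lambda_0$ to conclude that $\hat\beta$ is an interior point. Boundedness of $\Theta_0$ enters the uniform bound of their Lemma A.1. Continuity of $D_G$ enters their Lemma A.7, where $D_G(X)$ is replaced by $D_G(x_0)$. Examples 3 and 4 show that the last two assumptions cannot simply be omitted.

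**Remark 2.** The printed version of (ii) standardises by $V_{\alpha G}^{-1/2}$. This matrix does not exist, because $QD=0$. Part (ii) is the same assertion without the standardisation.

**Remark 3.** The printed centring is $\mathrm{bias}\,(1+o(1))$. Suppose that $p\ge1$ and $a_{p+1}\ne0$, or that $a_{p+1}=0\ne a_{p+2}$. Since the even moments of $K$ are positive, $\|\mathrm{bias}\|$ then has exact order $\rho_n$. So (iii) gives the printed centring, with a non-random relative error that tends to zero in norm.

In the remaining cases the printed centring can be false (Example 2). It is also false if read coordinate by coordinate (Example 1). The correct expansion to order $h^{p+2}$, when in addition $p\ge1$ and $D_G$ is differentiable at $x_0$, is

$$b_n=h^{p+1}a_{p+1}S^{-1}m_{p+1}+h^{p+2}S^{-1}\big\{a_{p+2}m_{p+2}+\kappa a_{p+1}(m_{p+2}-\tilde SS^{-1}m_{p+1})\big\}+o(h^{p+2}). \tag{2.3}$$

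Here $\tilde S=(\mu_{j+k+1})_{0\le j,k\le p}$ and $\kappa=f'(x_0)/f(x_0)+D^{\mathrm T}V^{-1}D_G'(x_0)/J$. We prove (2.3) at the end of the Appendix. For least squares, the contribution of $\tilde S$ is known (Ruppert and Wand 1994).

## 3. Examples

In the first two examples, $\varepsilon$ is bounded, continuously distributed, centred and independent of $X$, and all of Zhang and Liu's conditions hold with $\alpha_0=\infty$. In Examples 1, 2 and 4, the centre $\lambda_0+b_n$ constructed in the Appendix is the root near $\lambda_0$ of $\mathrm EK_h(X-x_0)\underline G(\beta)=0$.

**Example 1.** Let $p=1$, $G=y-v$ and $Y=(X-x_0)^2+\varepsilon$. Take $f$ linear, with $\kappa=f'(x_0)/f(x_0)\ne0$. The centre is the least squares line for $h^2t^2$ under the density $K(t)(1+\kappa ht)$. Its slope is

$$\kappa h^3\,\frac{\mu_4-\mu_2^2}{\mu_2-\kappa^2h^2\mu_2^2},$$

whereas the second coordinate of (2.2) is $\kappa h^3\mu_4/\mu_2$. Hence the coordinatewise reading fails when $nh^7\to\infty$.

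**Example 2.** Let $X$ be uniform, $p=0$, $G=y-e^v$ and $Y=e^{\theta(X)}+\varepsilon$, with $\theta$ smooth. Then

$$b_n=\log\int K(t)e^{\theta(x_0+th)}\mathrm dt-\theta(x_0)=h^2\mu_2(a_2+a_1^2/2)+o(h^2),$$

whereas (2.2) equals $h^2\mu_2a_2$. The printed centring therefore fails if $a_1\ne0$ and $nh^5\to\infty$.

It can also fail when $a_{p+1}=a_{p+2}=0$. For any $p$, take uniform $X$, $G=y-v$ and $Y=(X-x_0)^{2p+4}+\varepsilon$. Then (2.2) vanishes, but $b_n=h^{2p+4}S^{-1}m_{2p+4}$ is not negligible if $h$ decreases slowly.

**Example 3.** Let $p=0$, $\theta\equiv0$ and $\Theta_0=\mathbb R$. Let $X$ and $Y$ be independent and uniform on $[0,1]$ and $[-1,1]$, and take $G=y-\tanh v+3\sin(vy)$. The conditions of Section 4 hold.

The $y_i$ are almost surely linearly independent over the rationals. By Kronecker's approximation theorem, there are arbitrarily large $v$ with all $\sin(vy_i)>2/3$, and others with all $\sin(vy_i)<-2/3$. Thus $\sum w_iG(y_i,v)$ has arbitrarily large zeros, and each maximises $l$. Liang and Chen (2023) discuss a related failure for the Cauchy score.

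**Example 4.** Let $X$ be uniform, $p=0$, $Y=X+\varepsilon$, $G=\sin(y-v)$ and $\Theta_0=[x_0-1,x_0+1]$. Given $X=x$, let $\varepsilon$ be symmetric on $\{\pm\pi/4,\pm3\pi/4\}$. Choose its law so that $d(x)=\mathrm E(\cos\varepsilon\mid X=x)=-D_G(x)$ takes different positive constant values on the two sides of $x_0$, and their average at $x_0$. The conditions of Section 4 hold, and (2.2) vanishes. However,

$$\tan b_n=\frac{\int K(t)d(x_0+th)\sin(th)\,\mathrm dt}{\int K(t)d(x_0+th)\cos(th)\,\mathrm dt}$$

has exact order $h$, so $b_n$ is not $o(\rho_n)$.

## 4. Technical conditions

For a function $\phi(y,x)$, write

$$P\phi=\mathrm E\{K_h(X-x_0)\phi(Y,X)\},\qquad P_n\phi=n^{-1}\sum w_i\phi(y_i,x_i).$$

We keep Zhang and Liu's labels and state only the clauses that we use. Each condition below is implied by theirs of the same name. Their A3 and A6, and the fourth-moment clause of their A7, are not assumed. Pointwise bounds are required only for $|x-x_0|\le h$, and dots denote derivatives in $\beta$.

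**Condition A1.** *The density $f$ is Lipschitz on $[0,1]$.*

**Condition A2.** *There is a function $Z(y,x)$, independent of $h$, that bounds $\|G(y,\underline X(t)^{\mathrm T}\beta)\|$ for all $\beta\in\Theta_0$. For some $\alpha_0\in(2,\infty]$, $\sup_x\mathrm E(Z^{\alpha_0}\mid X=x)<\infty$. When $\alpha_0=\infty$, this means that $Z$ is bounded.*

**Condition A4.** *The map $\beta\mapsto G(y,\underline X(t)^{\mathrm T}\beta)$ is Lipschitz on $\Theta_0$ with constant $\psi_{h1}(y,x)$, where $hP\psi_{h1}=O(1)$.*

**Condition A5.** *The function $\theta$ is $p+1$ times continuously differentiable. For some $\psi_{h2}\ge0$ with $P\psi_{h2}=O(1)$,*

$$\|\mathrm E\{G(Y,\underline X(t)^{\mathrm T}\lambda_0)\mid X=x\}\|\le\psi_{h2}(x)\,|\underline X(t)^{\mathrm T}\lambda_0-\theta(x)|.$$

**Condition A7.** *The matrices $V$ and $S$ are positive definite. For $|t|\le1$, as $h,\delta\to0$,*

$$\sup_{\|\beta-\lambda_0\|\le\delta}\big\|\mathrm E\{GG^{\mathrm T}(Y,\underline X(t)^{\mathrm T}\beta)\mid X=x_0+th\}-V\big\|\to0.$$

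**Condition A8.** *For each $\delta>0$, $\|P\underline G(\beta)\|$ stays bounded away from zero on $\{\beta\in\Theta_0:\|\beta-\lambda_0\|\ge\delta\}$ as $h\to0$. There are constants $c_1,c_2>0$ such that, when $\|\beta-\lambda_0\|+h$ is small,*

$$\|P\underline G(\beta)\|\ge c_1\|\beta-\lambda_0\|-c_2h^{p+1}.$$

Theorem 2 uses two more conditions, in which $\delta_0>0$ is fixed.

**Condition B1.** *For $\|\beta-\lambda_0\|\le\delta_0$, $\|\dot{\underline G}(\beta)\|\le U_1(y,x)$. Also, $P\dot{\underline G}(\lambda_0)\to f(x_0)D\otimes S$.*

**Condition B2.** *For $\|\beta-\lambda_0\|\le\delta_0$, the second derivative exists and $\|\ddot{\underline G}(\beta)\|\le U_3(y,x)$. Also, $P(U_1^2+U_3)=O(1)$.*

## Appendix: Proofs of theorems

The letter $c$ denotes positive constants, and $n$ is large. Let $M=n^{1/\alpha_0}$; if $\alpha_0=\infty$, let $M\ge1$ be a constant bounding $Z$. Write $r=r_n$ and $s=(r/M)^{1/2}$. Condition (2.1) says that $rM\to0$, so

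$$r/s=sM\to0.$$

We first truncate. Conditions A1 and A2 and Markov's inequality give

$$PZ^2=O(1),\qquad P\{Z^jI(Z>M)\}=O(M^j/n),\quad j=0,1,2. \tag{A.1}$$

Similarly, the probability that $Z_i>M$ for some $i$ with $|x_i-x_0|\le h$ is $O(h)$. We may therefore replace $\underline G$ in (1.2) and (1.3) by

$$g(\beta)=\underline G(\beta)I(Z\le M).$$

Uniformly on $\Theta_0$, we have $\|g\|\le c\min(Z,M)$ and $Pg-P\underline G=O(M/n)=O(n^{-1/2})$. By A7, (A.1) and dominated convergence in $t$, uniformly for $\|\beta-\lambda_0\|\le s$,

$$Pgg^{\mathrm T}\to\Omega:=f(x_0)V\otimes S,\qquad P\{K(t)gg^{\mathrm T}\}\to\Omega^*:=f(x_0)V\otimes S^*. \tag{A.2}$$

For non-random $\phi$, possibly depending on $n$, the inequalities of Markov and Chebyshev give

$$P_n\|\phi\|=O_p(P\|\phi\|),\qquad \sqrt{nh}\,(P_n-P)\phi=O_p\{(P\|\phi\|^2)^{1/2}\}. \tag{A.3}$$

Finally, with $w=\sum w_i$ and $\gamma=(\alpha,\beta)$, define

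$$T_n(\beta)=\frac1n\Big\{\sum w_i\log\frac{w_i}{w}-l(\beta)\Big\},\qquad q(\gamma)=\log\{1+\alpha^{\mathrm T}g(\beta)\},\qquad L_n=P_nq .$$

Maximising $l$ is the same as minimising $T_n$.

**Lemma A.1.** *If $\alpha$ is admissible for $\beta$, then $T_n(\beta)\ge L_n(\alpha,\beta)$. Equality holds if $\alpha$ is a multiplier at $\beta$.*

**Proof.** For positive masses $p_i$ that are feasible in (1.2), the inequality $\log z\le z-1$ gives

$$\sum w_i\log\frac{wp_i(1+\alpha^{\mathrm T}g_i)}{w_i}\le w\sum p_i(1+\alpha^{\mathrm T}g_i)-w=0.$$

This is the first claim. If $\alpha$ is a multiplier, take $p_i=w_i/\{w(1+\alpha^{\mathrm T}g_i)\}$. Then $\sum p_ig_i=0$, so $\sum p_i=\sum p_i(1+\alpha^{\mathrm T}g_i)=1$. These masses are feasible and give equality. □

**Lemma A.2.** *Under the conditions of Theorem 1, $Pg(\lambda_0)=O(h^{p+1}+n^{-1/2})$ and $P_ng(\lambda_0)=O_p(r)$. Uniformly on $\Theta_0$,*

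$$\|P_ng(\beta)\|+\|\beta-\lambda_0\|\le c\,T_n(\beta)/r+O_p(r). \tag{A.4}$$

**Proof.** We first show that

$$\sup_{\Theta_0}\|(P_n-P)g(\beta)\|=O_p(r). \tag{A.5}$$

Bernstein's inequality (Pollard 1984, Appendix B) concerns a sum of independent centred variables, each bounded by $b$, with total variance at most $\sigma^2$. It states that the sum exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2\sigma^2+2bz/3)\}$.

Each coordinate of $w_ig_i(\beta)$ is bounded by $cM/h$ and has variance at most $c/h$. Also $rM\to0$ and $nhr^2\ge\log n$. Hence, for fixed $A$ and large $n$, a coordinate of $(P_n-P)g(\beta)$ exceeds $Ar$ in absolute value with probability at most $2n^{-A^2/c}$.

The bounded set $\Theta_0$ has a $1/n$-net of $O(n^{p+1})$ points, and a union bound with $A$ large controls these points. By A4, moving to the nearest point of the net costs at most $cn^{-1}(P_n+P)\psi_{h1}=O_p\{1/(nh)\}$. This proves (A.5).

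The bound on $Pg(\lambda_0)$ follows from A5 and Taylor's theorem. The bound on $P_ng(\lambda_0)$ then follows from (A.5). Since $\Theta_0$ is bounded, the two parts of A8 combine with (A.5) to give

$$\|\beta-\lambda_0\|\le c\|P_ng(\beta)\|+O_p(r)\qquad\text{uniformly on }\Theta_0.$$

Now choose $\alpha$ of length $r$ with $\alpha^{\mathrm T}P_ng(\beta)=r\|P_ng(\beta)\|$. It is admissible, because $|\alpha^{\mathrm T}g|\le crM\le1/2$. Lemma A.1 and the inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ give

$$T_n(\beta)\ge r\|P_ng(\beta)\|-cr^2P_nZ^2 .$$

As $P_nZ^2=O_p(1)$, the last two displays imply (A.4). □

A reader interested only in Theorem 2 may skip the next proof.

**Proof of Theorem 1.** Apply the same net argument to $gg^{\mathrm T}$. The entries of $w_ig_ig_i^{\mathrm T}$ and their variances are bounded by $cM^2/h$, and $nh/(M^2\log n)\to\infty$. The discretisation error is $O_p\{M/(nh)\}$. With (A.2), this shows that $P_ngg^{\mathrm T}=\Omega+o_p(1)$ uniformly for $\|\beta-\lambda_0\|\le s$.

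Hence, with probability tending to one, $L_n(\cdot,\beta)$ is strictly concave for all these $\beta$. Since $\log(1+u)\le u-u^2/4$ for $|u|\le1/2$, it also satisfies

$$L_n(\alpha,\beta)\le\|\alpha\|\,\|P_ng(\beta)\|-c\|\alpha\|^2,\qquad\|\alpha\|\le s.$$

Suppose that $P_ng(\beta)=O_p(r)$ at such a point $\beta$, possibly random. As $L_n(0,\beta)=0$, the maximiser over $\|\alpha\|\le s$ is $O_p(r)$. It is therefore interior with probability tending to one, and is the unique multiplier. Lemma A.1 then gives $T_n(\beta)=O_p(r^2)$.

Taking $\beta=\lambda_0$, we obtain $T_n(\hat\beta)\le T_n(\lambda_0)=O_p(r^2)$. By (A.4), both $\hat\beta-\lambda_0$ and $P_ng(\hat\beta)$ are $O_p(r)$. Taking $\beta=\hat\beta$ finishes the proof. □

We now come to the linearisation. Let $B$ be the closed ball of radius $s$ about $\gamma_0=(0,\lambda_0)$, and put

$$\Psi_n=P_n\nabla q=\nabla L_n,\qquad\Psi=P\nabla q,\qquad\Gamma=f(x_0)D\otimes S,\qquad C=\begin{pmatrix}-\Omega&\Gamma\\\Gamma^{\mathrm T}&0\end{pmatrix}.$$

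Both $\Omega$ and $\Gamma^{\mathrm T}\Omega^{-1}\Gamma=f(x_0)JS$ are positive definite, so $C$ is invertible. Multiplication by $C$ verifies that

$$-C^{-1}\begin{pmatrix}\xi\\0\end{pmatrix}=\frac1{f(x_0)}\begin{pmatrix}(Q\otimes S^{-1})\xi\\-J^{-1}(D^{\mathrm T}V^{-1}\otimes S^{-1})\xi\end{pmatrix}. \tag{A.6}$$

**Lemma A.3.** *Under the conditions of Theorem 2, uniformly for $\gamma,\gamma'\in B$,*

$$\Psi_n(\gamma)-\Psi_n(\gamma')=C(\gamma-\gamma')+o_p(1)\|\gamma-\gamma'\|. \tag{A.7}$$

*The same holds for $\Psi$, with $o(1)$ in place of $o_p(1)$. For any non-random $\gamma_n\in B$,*

$$\sqrt{nh}\,(\Psi_n-\Psi)(\gamma_n)\xrightarrow{\mathcal L}(\xi,0),\qquad\xi\sim N(0,\Omega^*). \tag{A.8}$$

**Proof.** Put $U=1+Z+U_1+U_3^{1/2}$, so that $PU^2=O(1)$, and let $u=\alpha^{\mathrm T}g(\beta)$. On $B$ we have $|u|\le csM\to0$. In particular, $\alpha$ is admissible for $\beta$ throughout $B$. The derivatives

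$$\nabla u=\begin{pmatrix}g\\\dot g^{\mathrm T}\alpha\end{pmatrix},\qquad\nabla^2u=\begin{pmatrix}0&\dot g\\\dot g^{\mathrm T}&\alpha^{\mathrm T}\ddot g\end{pmatrix}$$

are bounded on $B$ by $cU$ and $cU^2$, respectively. They differ from their values at $\gamma_0$ by at most $csU$ and $csU^2$. Since $\nabla q=\nabla u/(1+u)$ and $\nabla^2q=\nabla^2u/(1+u)-\nabla q\nabla q^{\mathrm T}$, it follows that on $B$

$$\|\nabla q(\gamma)-\nabla q(\gamma_0)\|\le csMU,\qquad\|\nabla^2q(\gamma)-\nabla^2q(\gamma_0)\|\le csMU^2. \tag{A.9}$$

At the centre, with $g$ and $\dot g$ evaluated at $\lambda_0$,

$$\nabla q(\gamma_0)=\begin{pmatrix}g\\0\end{pmatrix},\qquad\nabla^2q(\gamma_0)=\begin{pmatrix}-gg^{\mathrm T}&\dot g\\\dot g^{\mathrm T}&0\end{pmatrix}.$$

By (A.1) and the Cauchy–Schwarz inequality, $P\{U_1I(Z>M)\}\to0$. Thus B1 and (A.2) give $P\nabla^2q(\gamma_0)\to C$. Also $P\|\nabla^2q(\gamma_0)\|^2=O(M^2)=o(nh)$, so $P_n\nabla^2q(\gamma_0)=C+o_p(1)$ by (A.3).

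By (A.9) and the mean value inequality,

$$\|\nabla q(\gamma)-\nabla q(\gamma')-\nabla^2q(\gamma_0)(\gamma-\gamma')\|\le csMU^2\|\gamma-\gamma'\|.$$

Applying $P_n$ and $P$ proves both versions of (A.7).

By (A.3) and the first bound in (A.9), replacing $\gamma_n$ by $\gamma_0$ in (A.8) costs $O_p(sM)=o_p(1)$. The vector $\sqrt{nh}(P_n-P)g(\lambda_0)$ is a sum of independent centred terms bounded by $cM/\sqrt{nh}\to0$. Its covariance is $P\{K(t)gg^{\mathrm T}\}-h(Pg)(Pg)^{\mathrm T}$, which tends to $\Omega^*$. Lindeberg's theorem gives (A.8). □

**Proof of Theorem 2.** Assertions about the sample are understood to hold with probability tending to one.

*Step 1: construction of a root.* By (A.7), the map $\gamma\mapsto\gamma-C^{-1}\Psi_n(\gamma)$ has Lipschitz constant at most $1/2$ on $B$. Since $\Psi_n(\gamma_0)=(P_ng(\lambda_0),0)$, Lemma A.2 shows that it moves $\gamma_0$ by $O_p(r)=o_p(s)$. It therefore maps $B$ into itself. By the contraction principle it has a fixed point, which lies within $2\|C^{-1}\Psi_n(\gamma_0)\|$ of $\gamma_0$.

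The same argument applies to $\Psi$. We obtain a zero $\tilde\gamma=(\tilde\alpha,\tilde\beta)$ of $\Psi_n$ and a non-random zero $\gamma_*$ of $\Psi$, with

$$\tilde\gamma-\gamma_0=O_p(r),\qquad\gamma_*-\gamma_0=O(h^{p+1})+O(n^{-1/2}). \tag{A.10}$$

*Step 2: the root is the estimator.* The first block of $\Psi_n(\tilde\gamma)=0$ is (1.3), so $T_n(\tilde\beta)=L_n(\tilde\gamma)$ by Lemma A.1. Integrating (A.7) along a segment gives, uniformly for $\tilde\gamma+e\in B$,

$$L_n(\tilde\gamma+e)=T_n(\tilde\beta)+\tfrac12e^{\mathrm T}Ce+o_p(1)\|e\|^2. \tag{A.11}$$

Since $L_n(\gamma_0)=0$, the choice $e=\gamma_0-\tilde\gamma$ shows that $T_n(\tilde\beta)=O_p(r^2)$.

Consider any $\beta\in\Theta_0$ with $T_n(\beta)\le T_n(\tilde\beta)$. By (A.4) and (A.10), $d=\beta-\tilde\beta$ is $O_p(r)$, uniformly over all such $\beta$. Take $e=(\Omega^{-1}\Gamma d,\,d)$. Then $\tilde\gamma+e\in B$, and

$$e^{\mathrm T}Ce=d^{\mathrm T}\Gamma^{\mathrm T}\Omega^{-1}\Gamma d=f(x_0)J\,d^{\mathrm T}Sd.$$

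Lemma A.1 and (A.11) now yield

$$0\ge T_n(\beta)-T_n(\tilde\beta)\ge\tfrac12f(x_0)J\,d^{\mathrm T}Sd+o_p(1)\|d\|^2,$$

which forces $d=0$. Thus $\tilde\beta$, which lies in $\Theta_0$, is the unique maximiser of $l$.

The multipliers at $\tilde\beta$ are the maximisers of the concave function $L_n(\cdot,\tilde\beta)$. By (A.11) and $\Omega>0$, $\tilde\alpha$ is a strict local maximiser, so it is the only one. Hence $(\hat\alpha,\hat\beta)=\tilde\gamma$.

*Step 3: the limit law.* Apply (A.7) to the two roots:

$$C(\tilde\gamma-\gamma_*)+o_p(1)\|\tilde\gamma-\gamma_*\|=-\Psi_n(\gamma_*)=-(\Psi_n-\Psi)(\gamma_*).$$

Since $C$ is invertible, (A.8) gives

$$\sqrt{nh}\,(\tilde\gamma-\gamma_*)\xrightarrow{\mathcal L}-C^{-1}(\xi,0).$$

By (A.6) and $QVQ=Q$, the two blocks of this limit have covariances $V_{\alpha G}$ and $V_{\beta G}$. A term $O(n^{-1/2})$ in $\gamma_*$ may be dropped, because $\sqrt{nh}\,n^{-1/2}\to0$. So (A.10) proves (i) and (ii).

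*Step 4: the bias.* Define the least squares coefficients and residual

$$\lambda_1=S^{-1}\int K(t)\underline X(t)\theta(x_0+th)\,\mathrm dt,\qquad R(t)=\theta(x_0+th)-\underline X(t)^{\mathrm T}\lambda_1.$$

Then $\int KR\,\underline X\,\mathrm dt=0$. Taylor's theorem for $\theta$ gives $\sup_{|t|\le1}|R(t)|=O(\rho_n)$ and

$$\lambda_1-\lambda_0=h^{p+1}a_{p+1}S^{-1}m_{p+1}+h^{p+2}a_{p+2}S^{-1}m_{p+2}+o(h^{p+2})=\mathrm{bias}+o(\rho_n). \tag{A.12}$$

Varying only the first coordinate of $\beta$ in B2 shows that $\|\partial_v^2G(y,v)\|\le cU_3$ for $|v-\underline X(t)^{\mathrm T}\lambda_0|\le\delta_0$. Expand $G(y,\theta(x)-R(t))$ about $\theta(x)$ and use (1.1). With $F=fD_G$, this gives

$$Pg(\lambda_1)=-\int K(t)R(t)\{F(x_0+th)-F(x_0)\}\otimes\underline X(t)\,\mathrm dt+O(\rho_n^2+n^{-1/2}). \tag{A.13}$$

Here $F(x_0)$ could be subtracted because $R$ is orthogonal to $\underline X$. Since $F$ is continuous at $x_0$, the integral is $o(\rho_n)$.

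The point $(0,\lambda_1)$ lies in $B$, and $\Psi(0,\lambda_1)=(Pg(\lambda_1),0)$. The population version of (A.7) therefore gives

$$\gamma_*-(0,\lambda_1)=-C^{-1}(Pg(\lambda_1),0)+o(\|Pg(\lambda_1)\|)=o(\rho_n)+O(n^{-1/2}). \tag{A.14}$$

Dropping the last term as before and using (A.12) proves (iii). □

**Proof of (2.3).** When $p\ge1$, we have $\rho_n^2=o(h^{p+2})$. Uniformly for $|t|\le1$,

$$R(t)=a_{p+1}h^{p+1}\{t^{p+1}-\underline X(t)^{\mathrm T}S^{-1}m_{p+1}\}+O(h^{p+2}).$$

If $D_G$ is differentiable at $x_0$, the integral in (A.13) is therefore

$$h^{p+2}a_{p+1}F'(x_0)\otimes(m_{p+2}-\tilde SS^{-1}m_{p+1})+o(h^{p+2}).$$

Insert this in the first equality of (A.14) and apply (A.6), noting that $D^{\mathrm T}V^{-1}F'(x_0)=\kappa f(x_0)J$. Adding the first expansion in (A.12), and again dropping $O(n^{-1/2})$, gives (2.3). □
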